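# Sharp posterior asymptotics for trait allocation models with unknown groups and an unknown number of traits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trait allocation models describe multivariate counts whose columns are only partly observed. Ghilotti, Camerlenghi, Rigon and Guindani (2025) obtained their posterior distribution in closed form when the subjects belong to known groups. For unknown groups, they proved that ignoring the unseen traits raises the odds of opening a new cluster in a single allocation step. We determine the behaviour of the whole posterior with unknown groups, for binary and Poisson traits, when a positive fraction of the traits stays unseen. Under any Pitman–Yor prior on the partition, the total variation distance to the known-groups posterior tends to zero above an explicit threshold and to one below it. For the model that ignores unseen traits, we find the limiting shape of the partition. When this shape is correct, we also find the recovery threshold and the exact exponent of the number of misallocated subjects. With beta or gamma priors, apart from a boundary case, each true group either survives or dissolves into clusters of negligible size. All groups survive in every configuration exactly when the shape parameter is at most $0.2550\ldots$.

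**Keywords:** Bayesian clustering, exact recovery, overclustering, Pitman–Yor process, unseen traits.

## 1 Introduction

Feature and trait allocation models grew out of the Indian buffet process (Griffiths and Ghahramani, 2011). They now have a detailed distribution theory in the exchangeable case (James, 2017; Campbell et al., 2018; Beraha et al., 2025). Ghilotti, Camerlenghi, Rigon and Guindani (2025), henceforth GCRG, extended this theory to grouped subjects. Their Theorems 1 and 2 give the marginal law and the posterior in closed form when the groups are known. Stolf et al. (2026) added covariates and imperfect detection, again for known groups.

When the groups are unknown, GCRG place a Pitman–Yor prior on the partition, and the posterior becomes a mixture over all partitions of the sample. Their Proposition 1 compares this model with a naïve latent class model, in the spirit of Dunson and Xing (2009), which treats the observed traits as the only ones. It shows that the naïve odds of placing one subject in a new cluster are larger. This leaves open whether either posterior finds the true groups, and whether the local bias matters globally.

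General results on Bayesian clustering do not settle these questions. In fixed dimension, Pitman–Yor mixtures are inconsistent for the number of clusters (Miller and Harrison, 2014). The extra clusters of Dirichlet process location mixtures nevertheless hold a vanishing share of the sample (Ascolani, 2026). In high dimension, the posterior partition of a Gaussian mixture can degenerate (Chandra et al., 2023).

For a known number of groups, sharp recovery thresholds exist for graph and hypergraph block models (Abbe and Sandon, 2015; Dumitriu and Wang, 2023). Optimal error rates exist for bipartite and latent class models (Zhou and Amini, 2020; Lyu and Gu, 2025). For block models with an unknown number of groups, Geng et al. (2019), van Waaij and Kleijn (2020) and Jiang and Tokdar (2021) give sufficient conditions for posterior consistency. These works do not address the effect of unseen traits.

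Our first contribution removes the assumption of known groups from the posterior representation of GCRG, under a sharp condition (Theorem 1). The second describes the naïve posterior as a whole (Theorems 2–4). Its local bias can destroy the partition however many traits are available, can misallocate a fractional power of the sample size, or can have no asymptotic effect. We locate the boundaries between these outcomes. The theorems are asymptotic and concern the two kernels in the main text of GCRG.

Section 2 recalls the model. Section 3 treats the posterior with unknown groups, and Section 4 treats the naïve model. Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Background on partially exchangeable trait allocation models

Let $C$ be a partition of the subjects $[n]=\{1,\dots,n\}$, and suppose there are $N$ traits. For each trait and each block $B\in C$, a parameter $\theta\sim H$ is drawn independently. The members of $B$ then receive independent counts from a kernel $P(\cdot\,;\theta)$. The column $a=(a_1,\dots,a_n)$ of one trait therefore has law
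$$
p_C(a)=\prod_{B\in C}\int\prod_{i\in B}P(a_i;\theta)\,H(\mathrm d\theta),
$$
and the trait is unseen with probability $r_C=p_C(0)$. The data are the $k$ non-zero columns $a_\ell=(a_{i\ell})_{i\le n}$, for $\ell=1,\dots,k$.

If $N\sim\mathrm{Poisson}(\lambda)$, Theorem 1 of GCRG gives the marginal law
$$
\frac{\lambda^k}{k!}\,e^{-\lambda(1-r_C)}\prod_{\ell=1}^k p_C(a_\ell).\tag{1}
$$
Equivalently, the observed columns form a Poisson process with intensity $\lambda p_C$ on $\{a\ne0\}$.

Let $\tilde\mu$ collect all the traits and their parameters, and let $Q_C$ be its posterior given $C$. By Theorem 2 of GCRG, under $Q_C$ the parameters are updated independently by Bayes' rule, and the number $N-k$ of unseen traits is $\mathrm{Poisson}(\lambda r_C)$. With a gamma hyperprior on $\lambda$, this number is negative binomial.

For unknown groups, the partition receives the Pitman–Yor prior
$$
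\pi(C)=\frac{\prod_{j=1}^{|C|-1}(\gamma+j\sigma)}{(\gamma+1)_{n-1}}\prod_{B\in C}(1-\sigma)_{|B|-1},\qquad \sigma\in[0,1),\quad \gamma>-\sigma,\tag{2}
$$
where $(x)_m$ is the ascending factorial. The posterior $\Pi$ of the partition and the naïve posterior $\Pi^*$, which sets $N=k$, are
$$
\Pi(C)\propto\pi(C)\,\Phi(r_C)\prod_{\ell}p_C(a_\ell),\qquad 
\Pi^*(C)\propto\pi(C)\prod_{\ell}p_C(a_\ell).\tag{3}
$$
Here $\Phi(u)=\sum_{j\ge k}\Pr(N=j)\binom jk u^{j-k}$ is computed under the prior on $N$.

## 3 Posterior inference with unknown groups

### 3.1 Model specification and the sparse regime

We let $n\to\infty$ under the following assumptions.

**(A1)** The kernel is Bernoulli, with $\theta\in(0,1)$, or Poisson. If $\theta\sim H=H_n$ and $\omega_n=E\theta$, then $W_n=\theta/\omega_n$ converges in law to a non-degenerate $W$. Moreover, $\sup_nEe^{\epsilon W_n}<\infty$ for some $\epsilon>0$.

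**(A2)** The data follow (1) with $\lambda=\lambda_n$ and partition $C^0=\{C^0_1,\dots,C^0_d\}$. The number $d\geq1$ is fixed, and the sizes $n_q=|C_q^0|$ satisfy $n_q\omega_n\to x_q\in(0,\infty)$.

**(A3)** The expected total count of a subject satisfies $\lambda_n\omega_n/\log n\to\kappa\in(0,\infty)$.

It follows that $EW=1$, and that the probability of a trait being unseen converges to
$$
r=\prod_{q=1}^dEe^{-x_qW}\in(0,1).
$$
A typical trait is displayed by a bounded number of subjects, so its parameters cannot be estimated consistently.

The fitted model uses $H_n$ and the prior (2) with fixed $(\sigma,\gamma)$. It involves no knowledge of $d$. For the Poisson mean of $N$ we allow two choices:

- **(P)** $\lambda=\lambda_n$;
- **(G)** $\lambda$ has a vague gamma hyperprior, with fixed shape $\alpha_\lambda$ and rate $\beta_n\to0$.

*Example 1 (Binary traits and Poisson counts).* Let $\tau=\sum_qx_q$. Take $H_n=\mathrm{Beta}(\alpha,\alpha n/\tau)$ for binary traits, or $H_n=\mathrm{Gamma}(\alpha,\alpha n/\tau)$ for Poisson counts. In both cases $EW_n^j\le(\alpha)_j/\alpha^j$, and (A1) holds with $W\sim\mathrm{Gamma}(\alpha,\alpha)$.

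Write $\operatorname{err}(C)$ for the least number of subjects whose deletion makes $C$ and $C^0$ agree. Write $\operatorname{spur}(C)$ for the number of subjects outside the $d$ largest blocks of $C$. All limits of random quantities are in probability. A property holds *under $\Pi$* if its posterior probability tends to one. In such statements, $o(1)$ stands for a quantity smaller in absolute value than any fixed $\epsilon>0$.

### 3.2 A sharp threshold for the closed-form posterior

Let $M(x)$ be $\mathrm{Poisson}(xW)$ given $W$, and define
$$
f(x,m)=E\big(W^me^{-xW}\big),\qquad v(x,m)=\frac{f(x,m+1)}{f(x,m)},\qquad V_q=v\big(x_q,M(x_q)\big).
$$
Thus $V_q=E\{W\mid M(x_q)\}$ is the rescaled frequency that group $q$ predicts for a random trait. It is non-degenerate and has mean one. The index $0$ will denote a new cluster, with $x_0=0$ and $V_0=1$.

A *type* is a pair $(q,q')$ with $q\in\{1,\dots,d\}$, $q'\in\{0,\dots,d\}$ and $q'\ne q$. For each type put
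$$
\Psi_{qq'}(t)=1-E\big(V_q^{1-t}\big)\,E\big(V_{q'}^{t}\big),
$$
and define
$$
J_{qq'}=\max_{0\le t\le1}\Psi_{qq'}(t)\quad(q'\ge1),\qquad 
J_{q0}=\sup_{0\le t<1}\frac{\Psi_{q0}(t)}{1-t},\qquad J=\min_{(q,q')}J_{qq'}.\tag{4}
$$
By convexity $J_{q0}=-E\log V_q$, and by Jensen's inequality $J>0$.

**Theorem 1 (Posterior distribution with unknown groups).** *Assume (A1)–(A3) and either (P) or (G). Let $\mathcal D_n$ be the total variation distance between the posterior of $(C,\tilde\mu)$ and the known-groups posterior $\delta_{C^0}\otimes Q_{C^0}$. Then $\mathcal D_n=1-\Pi(C^0)$, and the following hold.*

*(i) If $\kappa J>1$, then $\mathcal D_n\to0$.*

*(ii) If $\kappa J<1$, then $\mathcal D_n\to1$.*

*(iii) For every $\kappa$, $\operatorname{err}(C)\le n^{(1-\kappa J)_++o(1)}$ under $\Pi$.*

*(iv) If $\kappa J>1/2$, the total variation distance between the posterior of $N-k$ and its law under $Q_{C^0}$ tends to zero.*

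The proof is in Sections S4 and S5. Above the threshold, Theorem 2 of GCRG describes the posterior even though neither the groups nor their number are supplied. In the same range, the marginal likelihood of the mixture model is asymptotic to $\pi(C^0)$ times the known-groups marginal. The posterior number of clusters is also consistent, with no tuning of $\sigma$ or $\gamma$.

For $q'\geq1$, the constant $J_{qq'}$ is a Chernoff–Hellinger divergence in the sense of Abbe and Sandon (2015). It governs moves between true groups. The constant $J_{q0}$ is a Kullback–Leibler divergence, and it arises because the number of groups is unknown. It determines the threshold when $d=1$, and also when $d=2$ with $x_2$ fixed and $x_1$ small.

## 4 Latent class models that ignore the unseen traits

### 4.1 Comparison of posterior odds

We first record an elementary finite-sample extension of Proposition 1 of GCRG. Their result is the case in which $N$ is Poisson and $C'$ isolates one subject of $C$.

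**Proposition 1.** *Take any kernel, any $H$, and any independent priors on the partition and on $N$. Suppose that $C$ and $C'$ have positive posterior probability, and that the block sizes of $C$ majorize those of $C'$. Then*
$$
\frac{\Pi(C')}{\Pi(C)}\le\frac{\Pi^*(C')}{\Pi^*(C)}.
$$
*The inequality is strict if $C'$ properly refines $C$, $P(0;\theta)$ is non-degenerate, and $\Pr(N>k)>0$.*

See Section S1 for the proof. The remaining results measure the cumulative effect of this bias.

### 4.2 Limiting shape of the partition

Define
$$
g(x)=\mathrm{KL}\big\{M(x)\,\big\|\,\mathrm{Poisson}(x)\big\}-r\big\{x+\log Ee^{-xW}\big\}.\tag{5}
$$
The first term is the evidence for keeping together a homogeneous set of rescaled size $x$. The second is the evidence lost by discarding the all-zero columns.

Let $\nabla_q$ be the set of sequences $y_1\ge y_2\ge\dots\ge0$ with $\sum_jy_j\le x_q$, under the supremum norm. Let $\mathcal M_q$ be the set of maximizers of $\mathcal G(y)=\sum_jg(y_j)$ on $\nabla_q$. We call group $q$ *stable* if $\mathcal M_q=\{(x_q,0,0,\dots)\}$, and *unstable* if $(x_q,0,0,\dots)\notin\mathcal M_q$. Finally, let $y^{(q)}(C)\in\nabla_q$ list the numbers $x_q|B\cap C^0_q|/n_q$, for $B\in C$, in decreasing order.

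**Theorem 2 (Fragmentation).** *Assume (A1), (A2) and $\lambda_n/n\to\infty$. Under $\Pi^*$:*

*(i) only $o(n^2)$ pairs of subjects from different true groups share a block;*

*(ii) for every $q$, the distance from $y^{(q)}(C)$ to $\mathcal M_q$ is $o(1)$.*

*If all groups are stable, then $\operatorname{err}(C)=o(n)$ under $\Pi^*$. If some group is unstable, then under $\Pi^*$ there are more than $d$ clusters and $\operatorname{err}(C)\ge\epsilon n$ for some $\epsilon>0$.*

The proof is in Section S2. At the macroscopic scale the naïve model can split groups but never merges them. When it splits a group, no number of traits repairs the error.

### 4.3 Recovery threshold and number of misallocated subjects

Put $b_q=r\{1-v(x_q,0)\}$. Then $b_0=0$, and $b_q$ increases strictly with $x_q$. Define $J^*_{qq'}$ and $J^*$ as in (4), with $\Psi_{qq'}$ replaced by
$$
\Psi^*_{qq'}(t)=\Psi_{qq'}(t)-t\,(b_q-b_{q'}).
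$$

**Theorem 3 (Exact cost of ignoring unseen traits).** *Assume (A1)–(A3) and that all groups are stable.*

*(i) If $\kappa J^*>1$, then $\Pi^*(C^0)\to1$.*

*(ii) If $\kappa J^*<1$, then $\operatorname{err}(C)=n^{1-\kappa J^*+o(1)}$ under $\Pi^*$. If, in addition, $J^*$ is attained only at types $(q,0)$, then $\operatorname{spur}(C)=n^{1-\kappa J^*+o(1)}$ under $\Pi^*$.*

*(iii) One has $0\le J^*\le J$. Moreover, $J^*<J$ if $x_1,\dots,x_d$ are distinct, and in particular if $d=1$.*

See Section S4 for the proof. For distinct $x_q$, the interval $1/J<\kappa<1/J^*$ is non-empty. In that interval the model of GCRG recovers the partition exactly, while the naïve model misallocates a positive power of $n$ subjects.

### 4.4 Beta and gamma priors

For the priors of Example 1, the variational problem has an explicit solution.

**Theorem 4 (Survival or dissolution).** *Under the assumptions of Theorem 2, let $W\sim\mathrm{Gamma}(\alpha,\alpha)$.*

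*(i) If $g(x_q)>0$, group $q$ is stable. If $g(x_q)<0$, it dissolves, meaning that $\max_{B\in C}|B\cap C_q^0|=o(n)$ under $\Pi^*$.*

*(ii) If $g(x_q)>0$ for all $q$, then $J^*>0$.*

*(iii) If $(1+\alpha)\log(1+1/\alpha)\ge1+r$, then $g(x_q)>0$ for all $q$. If $\alpha r\ge1/2$, every group dissolves.*

*(iv) All groups are stable, for every $d$ and all $x_1,\dots,x_d$, if and only if $\alpha\le\alpha_*$. Here $\alpha_*=0.2550\ldots$ solves $(1+\alpha)\log(1+1/\alpha)=2$.*

The proof is in Section S6. For $\alpha\le\alpha_*$, the naïve posterior is therefore consistent for $C^0$ once $\kappa$ is large enough, although the inequality of Proposition 1 is strict.

*Example 2 (Binary traits and Poisson counts, cont'd).* Take one homogeneous group with $\alpha=x_1=1$, so that half of the traits are unseen. Then
$$
J=\log2-\sum_{j\ge1}2^{-j}\log j\approx0.185.
$$
The model of GCRG identifies the single group exactly when $\kappa>1/J\approx5.4$. Since $\alpha r=1/2$, the number of clusters under the naïve model diverges for every $\kappa$, and all of them have size $o(n)$.

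## 5 Discussion

The closed-form posterior of GCRG remains valid with unknown groups down to a sharp threshold. Ignoring the unseen traits either fragments the groups or, in the stable case, replaces $J$ by $J^*\le J$.

Our results assume a correctly specified $H_n$ and a fixed number of true groups. They do not cover the boundaries $\kappa J=1$ and $\kappa J^*=1$, or consistency when $(x_q,0,\dots)$ ties with another maximizer. Parts (iii) and (iv) of Theorem 1 are not claimed to be sharp. Hyperpriors on $H_n$ and priors with infinitely many traits would require further work.

---

# Supplementary Material

## Organization of the Supplementary Material

Section S1 collects preliminary estimates. Section S2 studies all partitions at the scale $\lambda_n$. Sections S3–S5 study partitions near $C^0$, and Section S6 treats gamma-distributed $W$.

The division into a global and a local step follows Bickel and Chen (2009) and van der Pas and van der Vaart (2018). The principle behind Theorem 2, that a misspecified posterior maximizes the expected log-likelihood, goes back to Berk (1966).

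Throughout, $n$ is large, and $c$ is a positive constant that depends only on the model and may change between lines. "Whp" means with probability tending to one. We write $p_0=p_{C^0}$, $r_0=r_{C^0}$, $a(B)=\sum_{i\in B}a_i$, $T=a([n])$ and $T_\ell=a_\ell([n])$. Expectation over the data is $E_0$, and expectation over one column is $E_{p_C}$.

## S1 Preliminary estimates

*Proof of Proposition 1.* Put $u_s=E\{P(0;\theta)^s\}$, with $u_0=1$. By the Cauchy–Schwarz inequality this sequence is log-convex. Since $r_C=\prod_Bu_{|B|}$, Karamata's inequality gives $r_{C'}\le r_C$. The claim follows from (3), because $\Phi$ is non-decreasing.

Under the extra assumptions, $\Phi$ is strictly increasing. Chebyshev's association inequality also gives $u_{s+s'}>u_su_{s'}>0$ for $s,s'\ge1$, so $r_{C'}<r_C$. ∎

For $0\le s\le n$ define
$$
f_n(s,m)=\begin{cases}E\{W_n^m(1-\theta)^{s-m}\},&\text{Bernoulli kernel},\ m\le s,\\ E\{W_n^me^{-s\theta}\},&\text{Poisson kernel}.\end{cases}
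$$
In both cases
$$
p_C(a)=\frac{\omega_n^{T}}{\prod_ia_i!}\prod_{B\in C}f_n(|B|,a(B)).\tag{S1}
$$
Let $E_{s,m}$ denote expectation under $H_n$ tilted by the integrand of $f_n(s,m)$. Set
$$
v_n(s,m)=E_{s,m}W_n,\qquad h_n(s,m)=s\omega_n+\log f_n(s,m),\qquad h(x,m)=x+\log f(x,m).
$$

**Lemma S1.** *Assume (A1) and (A2).*

*(i) For fixed $m$, the differences between $f_n,v_n,h_n$ at $(s,m)$ and $f,v,h$ at $(s\omega_n,m)$ tend to zero uniformly in $s$.*

*(ii) With $x=s\omega_n$,*
$$
1/c\le v_n(s,m)\le c(m+1)^2,\qquad |h_n(s,m)|\le c\{x^2+xm+m(m-1)\}.
$$
*The same bounds hold for $v(x,m)$ and $h(x,m)$ when $x\le\tau$.*

*(iii) Uniformly in $s<n$ and $m\le\log^2n$,*
$$
\log\frac{f_n(s+1,m)}{f_n(s,m)}=-\omega_nv_n(s,m)+O\Big(\frac{\log^8n}{n^2}\Big),\qquad 
\frac1c\le\frac{f_n(s+1,m+j)}{f_n(s,m)}\le c(m+1)^4.
$$
*The second statement holds for $j=1$ and, with the Poisson kernel, also for $j=2$.*

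*(iv) For every $C$, one has $E_{p_C}e^{T/c}\le c$, $1/c\le r_C\le1-1/c$ and $E_{p_C}a_i=\omega_n$. For $i\ne j$,*
$$
E_{p_C}(a_ia_j)=\omega_n^2\{1+\operatorname{var}(W_n)\,\mathbb 1(i,j\text{ share a block of }C)\}.
$$

*Proof.* Choose $w_0$ with $\Pr(1/2<W<w_0)>0$. On $\{1/2<W_n<w_0\}$, both $(1-\theta)^n$ and $e^{-n\theta}$ exceed $1/c$. With the exponential moment in (A1), this gives
$$
c^{-m-1}\le f_n(s,m)\le EW_n^m\le c^{m+1}m!.\tag{S2}
$$
Part (i) follows from weak convergence and uniform integrability, applied along subsequences on which $s\omega_n$ converges.

By Jensen's inequality and (S2),
$$
(E_{s,m}W_n^2)^{(m+2)/2}\le E_{s,m}W_n^{m+2}\le c^{m+1}(2m+2)!,
$$
so $E_{s,m}W_n^2\le c(m+1)^4$. The tilted law for $(s,m)$ has a non-decreasing density with respect to the tilted law for $(n,0)$. It therefore gives mass at least $1/c$ to $\{W_n>1/2\}$. These two facts give the bounds on $v_n$.

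The bound on $h_n$ follows from (S2) when $m\ge2$. For $m\le1$, use (S2) together with $1-x\le f_n(s,0)\le1-x+cx^2$ and $1-cx\le f_n(s,1)\le1$. The bounds for $v$ and $h$ follow from (i).

In (iii), the first ratio is $E_{s,m}(1-\theta)$ or $E_{s,m}e^{-\theta}$, and a Taylor expansion applies. The second is $E_{s,m}W_n$ or $E_{s,m}(W_n^je^{-\theta})$. The two facts above bound it, since $\{\theta>1\}$ has tilted mass at most $c\omega_n^2(m+1)^4=o(1)$.

For (iv), Lyapunov's inequality gives
$$
E_{p_C}e^{uT}\le\prod_{B\in C}E\exp\{(e^u-1)|B|\theta\}\le E\exp\{(e^u-1)n\theta\},
$$
which is bounded for small $u>0$. The proof of Proposition 1 gives $f_n(1,0)^n\le r_C\le f_n(n,0)$. These bounds converge to $e^{-\tau}$ and $f(\tau,0)<1$. The moment formulas follow by conditioning on the parameters. ∎

By exchangeability within groups, for $i\in C^0_q$ and $F\ge0$,
$$
E_{p_0}\{F(T);\,a_i\ge1\}\le n_q^{-1}E_{p_0}\{TF(T)\}\le c\,\omega_nE_{p_0}\{TF(T)\}.\tag{S3}
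$$

The next lemma gives a law of large numbers that is uniform over all partitions. Write $\hat\nu F=\lambda_n^{-1}\sum_\ell F(a_\ell)$ and $\nu F=\sum_{a\ne0}p_0(a)F(a)$.

**Lemma S2.** *Assume (A1), (A2) and $\lambda_n/n\to\infty$.*

*(i) If $|F_n(s,m)|\le c(m+1)^2$, then $\max_{B\subset[n]}|(\hat\nu-\nu)F_n(|B|,a(B))|\to0$.*

*(ii) $\max_C\big|(\hat\nu-\nu)\sum_{B\in C}h_n(|B|,a(B))\big|\to0$.*

*Proof.* The number of observed columns with $a(B)=m$ is Poisson with mean at most $\lambda_n$. For $\epsilon\le1$, it deviates from its mean by $\epsilon\lambda_n$ with probability at most $2e^{-\epsilon^2\lambda_n/3}$. Take a union bound over the $2^n$ sets $B$ and over $m\le K$. The terms with $m>K$ contribute at most $c(\hat\nu+\nu)\{(T+1)^2\mathbb 1(T>K)\}$. The mean of this bound tends to zero as $K\to\infty$, uniformly in $n$. This proves (i).

For (ii), fix $\delta>0$. At most $1/\delta$ blocks have size above $\delta n$, and (i) applies to them. Pack the other blocks into at most $1+1/\delta$ disjoint sets $D$, each of size at most $2\delta n$. By Lemma S1(ii), the sum of $|h_n|$ over these small blocks is at most
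$$
c\Big[\delta+\delta T+\sum_Da(D)\{a(D)-1\}\Big].
$$
Since $E_{p_0}[a(D)\{a(D)-1\}]\le c(|D|\omega_n)^2$, the $\nu$-integral of this bound is at most $c\delta$. By (i), its $\hat\nu$-integral is at most $c\delta+o_P(1)$, uniformly in $C$. Let $\delta\to0$. ∎

Put $\phi_n=\lambda_n^{-1}\log\Phi$. Under (P), $\phi_n'=1$. Under (G), integrating (1) over $\lambda$ gives $\Phi(u)\propto(1+\beta_n-u)^{-k-\alpha_\lambda}$. Hence
$$
\phi_n'(u)=\frac{k+\alpha_\lambda}{\lambda_n(1+\beta_n-u)}=\frac{1-r_0+O_P(\lambda_n^{-1/2})}{1+\beta_n-u}.\tag{S4}
$$
The likelihood ratio of $C$ to $C^0$ is
$$
R(C)=\frac{\Phi(r_C)}{\Phi(r_0)}\prod_\ell\frac{p_C(a_\ell)}{p_0(a_\ell)},
$$
where $\Phi\equiv1$ for the naïve model.

## S2 Global analysis and proof of Theorem 2

This section uses only (A1), (A2) and $\lambda_n/n\to\infty$. If $C'$ has a bounded number of blocks, then (2) gives
$$
\pi(C')\ge n^{-O(1)}\frac{\prod_{B\in C'}|B|!}{n!}\ge e^{-O(n)}.
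$$
Consequently, for every $\epsilon>0$,
$$
\{C:\log R(C)\le\log R(C')-\epsilon\lambda_n\}\ \text{has posterior mass at most }e^{O(n)-\epsilon\lambda_n}\to0.\tag{S5}
$$

**Lemma S3.** *With either (P) or (G), $\operatorname{err}(C)=o(n)$ under $\Pi$.*

*Proof.* Let $\bar p_C=p_C(\cdot\mid a\ne0)$. Then
$$
\nu\log\frac{p_C}{p_0}=-(1-r_0)\,\mathrm{KL}(\bar p_0\|\bar p_C)+(1-r_0)\log\frac{1-r_C}{1-r_0}.
$$
Under (P), the last term is at most $r_0-r_C=\phi_n(r_0)-\phi_n(r_C)$. Under (G), it equals $\phi_n(r_0)-\phi_n(r_C)+o_P(1)$, by (S4). Hence (S1) and Lemma S2 give, uniformly in $C$,
$$
\lambda_n^{-1}\log R(C)\le-(1-r_0)\,\mathrm{KL}(\bar p_0\|\bar p_C)+o_P(1).
$$
By (S5) with $C'=C^0$, it suffices to show that $\mathrm{KL}(\bar p_0\|\bar p_C)\to0$ along a sequence forces $\operatorname{err}(C)=o(n)$.

Along such a sequence, Pinsker's inequality and Lemma S1(iv) give $E_{\bar p_C}F-E_{\bar p_0}F\to0$ uniformly over $|F|\le T^2$. Taking $F=T$ shows that $r_C-r_0\to0$.

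Next take $F=\sum_{i<j}\pm a_ia_j$, with the plus sign exactly when $i$ and $j$ share a true group. Then $E_{p_0}F-E_{p_C}F\to0$. This difference equals $\omega_n^2\operatorname{var}(W_n)$ times the number of pairs on which $C$ and $C^0$ disagree. That number is therefore $o(n^2)$. It follows that each $C_q^0$ lies in one block up to $o(n)$ subjects, and that these $d$ blocks are distinct. ∎

*Proof of Theorem 2.* For $y\in\prod_q[0,x_q]$, let $|y|=\sum_qy_q$. Let $M_y$ be the sum of independent variables distributed as $M(y_1),\dots,M(y_d)$. Define the continuous function
$$
G(y)=E\,h(|y|,M_y)-r\,h(|y|,0).
$$
For a block $B$, put $y_B=(x_q|B\cap C_q^0|/n_q)_{q\le d}$. If $y_B\to y$, then $a(B)$ converges in law to $M_y$ under $p_0$. By Lemma S1, $\nu h_n(|B|,a(B))-G(y_B)\to0$ uniformly in $B$.

Both terms of this difference are $O(|y_B|^2)$, so blocks of size at most $\delta n$ contribute $O(\delta)$ in total. With Lemma S2, this yields, uniformly in $C$,
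$$
\lambda_n^{-1}\log R(C)=\sum_{B\in C}G(y_B)-\sum_{B\in C^0}G(y_B)+o_P(1).
$$

The density of $M(x)$ with respect to $\mathrm{Poisson}(x)$ is $e^{h(x,\cdot)}$. Thus $g(x)=Eh(x,M(x))-rh(x,0)$, and $|g(x)|\le cx^2$. Define
$$
\begin{aligned}
\Delta(y)&=\sum_qg(y_q)-G(y)\\
&=\Big\{\sum_qEh(y_q,M(y_q))-Eh(|y|,M_y)\Big\}+r\Big\{h(|y|,0)-\sum_qh(y_q,0)\Big\}.
\end{aligned}
$$
The second brace is non-negative, because $h(\cdot,0)$ is convex and vanishes at zero. The first is the Kullback–Leibler divergence between two laws of $d$ mixed Poisson counts: one uses independent copies of $W$, and the other a common $W$. If two coordinates of $y$ are positive, these laws have different covariances. Hence $\Delta\ge0$, with strict inequality in that case. Moreover,
$$
\sum_{B\in C}G(y_B)=\sum_q\mathcal G(y^{(q)}(C))-\sum_{B\in C}\Delta(y_B).\tag{S6}
$$

On $\nabla_q$ we have $y_j\le x_q/j$, so $\nabla_q$ is compact and $\mathcal G$ is continuous. For each $q$ choose a maximizer. Keep its coordinates above $\delta$, and cut the rest of $x_q$ into finitely many pieces of size at most $\delta$. After rounding, this defines a refinement $C'$ of $C^0$ with a bounded number of blocks. For $C'$, the value of (S6) is at least $\sum_q\max_{\nabla_q}\mathcal G-c\delta-o(1)$.

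Since $\delta$ is arbitrary, (S5) shows that under $\Pi^*$,
$$
\mathcal G(y^{(q)}(C))=\max_{\nabla_q}\mathcal G-o(1)\quad\text{for all }q,\qquad\sum_B\Delta(y_B)=o(1).
$$
By compactness, the first relation gives (ii). The second gives $\max_B\min(y_{Bq},y_{Bq'})=o(1)$ for $q\ne q'$. Therefore $\sum_By_{Bq}y_{Bq'}=o(1)$, which is (i).

If all groups are stable, (i) and (ii) give $\operatorname{err}(C)=o(n)$. If group $q$ is unstable, compactness of $\mathcal M_q$ keeps its largest piece below a fixed fraction, less than one, of the group. This gives $\operatorname{err}(C)\geq\epsilon n$. With at most $d$ blocks, some block would then contain positive fractions of two groups, contradicting (i). ∎

## S3 Local analysis

From now through Section S5, assume (A3). We treat both models together, writing $\chi=0$ for $\Pi$ and $\chi=1$ for $\Pi^*$. In Sections S3 and S4, $\Psi$ and $J$ stand for their starred versions when $\chi=1$.

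By Lemma S3, or by Theorem 2 in the stable case, there is a deterministic $\delta_n\to0$ with $\delta_n\ge1/\log n$ such that the posterior concentrates on
$$
\mathcal N=\{C:\operatorname{err}(C)\le\delta_nn\}.
$$
For $C\in\mathcal N$, the $d$ largest blocks match the true groups uniquely. Give their members the corresponding labels $z_i\in\{1,\dots,d\}$, and give all other subjects the label $0$. The set $S$ of subjects whose label differs from their true group has size $\operatorname{err}(C)$.

Put $C_0^0=\emptyset$. For $i\in C_q^0$ and $q'\ne q$, define the score
$$
\zeta_{iq'}=\sum_{\ell:\,a_{i\ell}=1}\log\frac{v(x_{q'},a_\ell(C^0_{q'}))}{v(x_q,a_\ell(C^0_q)-1)}+\chi\kappa(b_q-b_{q'})\log n.
$$

**Lemma S4.** *Uniformly in $C\in\mathcal N$, one has $|r_C-r_0|\le c|S|/n$ and*
$$
\log R(C)=\sum_{i\in S}\zeta_{iz_i}+o_P(1)\,|S|\log n.
$$

*Proof.* Fix $\eta>0$. We first show that, for $K$ large enough, the following three statements hold whp.

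(a) Every $T_\ell\le\log^2n$, and no entry exceeds $2$. Each subject displays at most $c\log n$ traits, at most one of them with count $2$.

(b) For every $i$, $X_i:=\sum_{\ell:\,a_{i\ell}\ge1,\,T_\ell>K}\log(T_\ell+2)\le\eta\log n$.

(c) Put $\eta'=\eta/\{K\log(K+2)\}$. For every $S$ with $|S|\le\delta_nn$, at most $\eta'|S|\log n$ traits are displayed by two or more members of $S$.

Statement (a) follows from union bounds, Poisson tails, Lemma S1(iv) and $p_0(a_i\ge j)\le cn^{-j}$ for $j\le3$.

For (b), take $u=3/\eta$. By (S3),
$$
\log E_0e^{uX_i}\le c\log n\;E_{p_0}\{T(T+2)^u;\,T>K\}\le\log n
$$
for large $K$. Hence $\Pr(X_i>\eta\log n)\le n^{-2}$.

For (c), let $|S|=s$. The number of shared traits is Poisson with mean at most $c(s^2/n)\log n$. It exceeds $\eta's\log n$ with probability at most
$$
\{cs/(\eta'n)\}^{\eta's\log n}\le(s/n)^{\eta's\log n/2}.
$$
Multiplying by $\binom ns\le(n/s)^{2s}$ and summing over $1\le s\le\delta_nn$ gives $o(1)$.

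Now pass from $C^0$ to $C$ by moving the members of $S$ to their final blocks one at a time. Suppose that $i\in C_q^0$, with $z_i=q'$, leaves the companions $B$ and joins the possibly empty set $B'$. Then $B\triangle C_q^0\subset S$ and $B'\triangle C_{q'}^0\subset S$. By (S1), the move adds $\Lambda_i(B')-\Lambda_i(B)$ to $\sum_\ell\log p_C(a_\ell)$, where
$$
\Lambda_i(B)=\sum_\ell\log\frac{f_n(|B|+1,a_\ell(B)+a_{i\ell})}{f_n(|B|,a_\ell(B))}.
$$

*Traits not displayed by $i$.* By (a) and Lemma S1(iii), their contribution to $\Lambda_i(B')$ is
$$
-\omega_n\sum_{\ell=1}^kv_n(|B'|,a_\ell(B'))+o(1).
$$
Here the sum has been extended to all $\ell$, at a cost of $O(n^{-1}\log^5n)$. By Lemmas S2(i) and S1, this contribution equals, uniformly,
$$
-\lambda_n\omega_n\{EV_{q'}-r\,v(x_{q'},0)+o_P(1)\}=-\kappa\{1-r+b_{q'}+o_P(1)\}\log n.
$$
The same holds for $B$ and $q$. The net contribution is therefore $\kappa\{b_q-b_{q'}+o_P(1)\}\log n$.

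*Unseen traits.* The move changes $\log r_C$ by
$$
\omega_n\{v(x_q,0)-v(x_{q'},0)+o(1)\}=O(1/n).
$$
This proves the bound on $|r_C-r_0|$, also for the intermediate partitions. Hence the move changes $r_C$ by $\omega_n\{b_{q'}-b_q+o(1)\}$. If $\chi=0$, then $\phi_n'=1+o_P(1)$ at the relevant points, by (S4). The change in $\log\Phi$ then cancels the previous contribution, up to $o_P(\log n)$. If $\chi=1$, the previous contribution remains, and it is the last term of $\zeta_{iq'}$.

*Traits displayed by $i$.* Suppose that $a_{i\ell}=1$, that $T_\ell\le K$, and that no other member of $S$ displays trait $\ell$. By Lemma S1(i), its term in $\Lambda_i(B')-\Lambda_i(B)$ equals its term in $\zeta_{iq'}$ up to a uniform $o(1)$. There are at most $c\log n$ such traits.

For any other trait displayed by $i$, both terms are at most $c\log(T_\ell+2)$ in absolute value. Summing over $i\in S$, the error from these traits has three parts:

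- traits with $T_\ell>K$ contribute at most $c\eta|S|\log n$, by (b);
- shared traits with $T_\ell\le K$ contribute at most $c\eta|S|\log n$, by (c), since each is counted at most $K$ times;
- the remaining entries equal to $2$ contribute at most $c|S|\log(K+2)$, by (a).

Since $\eta$ is arbitrary, the lemma follows. ∎

To obtain independence between scores we restrict to a small set of subjects, a device used for graphs by Abbe et al. (2016). Fix $U\subset C_q^0$ with $|U|=\lfloor n/\log^2n\rfloor$. For $i\in U$, define the disjoint sets of columns
$$
\mathcal E_i=\{a:\ a_i=a(U)=1,\ T\le\log^2n\}.
$$
We have $E_{p_C}[a_i\{a(U)-1\}]\le c|U|\omega_n^2$. Together with Lemma S1(iv), this gives, uniformly in $C$,
$$
\lambda_n\,p_C(a_i\ge1,\ a\notin\mathcal E_i)=O(1/\log n).\tag{S7}
$$

We use the following form of the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). Suppose that $\log E e^{tY_n}/\log n\to\Lambda(t)$ for all real $t$, where $\Lambda$ is finite and differentiable. Then, for $\xi=\Lambda'(t)$ and every $\eta>0$,
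$$
\Pr(|Y_n/\log n-\xi|<\eta)\ge n^{-\{t\xi-\Lambda(t)\}-o(1)}.
$$

**Lemma S5.** *Fix a type $(q,q')$ and $t\in\mathbb R$, and write $\Psi=\Psi_{qq'}$.*

*(i) For $i\in C_q^0$, $E_0e^{t\zeta_{iq'}}=n^{-\kappa\Psi(t)+o(1)}$.*

*(ii) Put $\xi=-\kappa\Psi'(t)$ and $I=t\xi+\kappa\Psi(t)$. If $0<\eta<1-I$, then whp at least $n^{1-I-\eta}$ members of $C_q^0$ satisfy $\zeta_{iq'}\ge(\xi-\eta)\log n$.*

*Proof.* By (S1) and Lemma S1(i), for fixed $m$ and $m'$,
$$
\omega_n^{-1}p_0\{a_i=1,\ a(C_q^0)=m+1,\ a(C^0_{q'})=m'\}\to v(x_q,m)\Pr\{M(x_q)=m\}\Pr\{M(x_{q'})=m'\}.\tag{S8}
$$
By (S3), this convergence extends to sums against functions of polynomial growth. Take $V_q$ and $V_{q'}$ independent. The exponential formula for Poisson processes gives
$$
\frac{\log E_0e^{t\zeta_{iq'}}}{\log n}\to\kappa E\big[V_q\{(V_{q'}/V_q)^t-1\}\big]+t\chi\kappa(b_q-b_{q'})=-\kappa\Psi(t).
$$

For (ii), let $\zeta_i'$ be defined like $\zeta_{iq'}$, for $i\in U$, using only the columns in $\mathcal E_i$. These variables are independent and identically distributed. By (S7) and (S3), they also satisfy (i). Each therefore exceeds $(\xi-\eta)\log n$ with probability at least $n^{-I-o(1)}$.

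Let $U'$ consist of those $i\in U$ that display no trait outside $\mathcal E_i$. This set depends only on the columns outside $\bigcup_{i\in U}\mathcal E_i$, so it is independent of the $\zeta_i'$. By (S7), $|U'|\ge|U|/2$ whp. Since $\zeta_i'=\zeta_{iq'}$ on $U'$, binomial concentration gives (ii). ∎

## S4 Summation over partitions and proof of Theorem 3

For $C\in\mathcal N$, let $s_{qq'}$ count the members of group $q$ with label $q'\ne q$. Put $s_0=\sum_qs_{q0}=\operatorname{spur}(C)$.

Fix the labels, and let $n_q'$ be the number of subjects labelled $q$. Sum $\pi(C)/\pi(C^0)$ over all partitions of the subjects labelled $0$. Since (2) is a probability law with $\gamma+d\sigma>0$ in place of $\gamma$, the sum equals
$$
(\gamma+d\sigma)_{s_0}\prod_{q=1}^d\frac{(1-\sigma)_{n_q'-1}}{(1-\sigma)_{n_q-1}}=e^{O(|S|)}\prod_{q=1}^d\Big(\frac{s_{q0}}n\Big)^{s_{q0}}.\tag{S9}
$$
For a given type, let $w=1$ if $q'=0$ and $w=0$ otherwise. Define $Z_{qq'}(0)=1$ and
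$$
Z_{qq'}(s)=\Big(\frac sn\Big)^{ws}\sum_{A\subset C_q^0,\ |A|=s}\exp\Big(\sum_{i\in A}\zeta_{iq'}\Big).
$$
The *odds* of a set of partitions will mean its posterior mass divided by that of $C^0$. By Lemma S4 and (S9), uniformly in the counts,
$$
\text{odds of }\{C\in\mathcal N\text{ with counts }(s_{qq'})\}\le\prod_{(q,q')}n^{o_P(1)s_{qq'}}Z_{qq'}(s_{qq'}).\tag{S10}
$$
The inequality arises only from dropping the requirement that different types involve disjoint sets of subjects. It is therefore an equality when a single count is non-zero and at most $\delta_nn$.

**Lemma S6.** *Fix a type and $y\in[0,1)$. Whp, $Z_{qq'}(s)\le n^{cs}$ for all $s$. Moreover, there is $\epsilon>0$ such that the following hold whp.*

*(i) If $y>1-\kappa J_{qq'}$, then $Z_{qq'}(s)\le n^{-\epsilon s}$ for all $s\ge n^y$.*

*(ii) If $y<1-\kappa J_{qq'}$, and either $q'\ge1$ or $\chi=1$, then $Z_{qq'}(s)\ge n^{\epsilon s}$ for $s=\lceil n^y\rceil$.*

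*Proof.* Put
$$
\Theta(t)=(1-y)(1-wt)-\kappa\Psi(t).
$$
Then $\Theta(0)>0$. Also $\Theta''>0$, because $V_{q'}/V_q$ is non-degenerate.

Fix $t\in(0,1]$ and $\eta>0$. By Lemma S5(i) and Markov's inequality, whp $\sum_{i\in C^0_q}e^{t\zeta_{iq'}}\le n^{1-\kappa\Psi(t)+\eta/2}$. Use subadditivity of $u\mapsto u^t$ and the bound $s!\ge(s/e)^s$. Simultaneously for all $s\ge1$,
$$
Z_{qq'}(s)^t\le\Big(\frac sn\Big)^{wst}\frac{(\sum_ie^{t\zeta_{iq'}})^s}{s!}\le\Big\{\Big(\frac ns\Big)^{1-wt}n^{-\kappa\Psi(t)+\eta}\Big\}^s.
$$
Taking $t=1$ gives the first assertion. For $s\ge n^y$, the right side is at most $n^{\{\Theta(t)+\eta\}s}$. In case (i), definition (4) provides $t\in(0,1]$ with $\Theta(t)<0$, which proves (i).

In case (ii), $\Theta>0$ on $[0,1]$. This follows from (4), except at $t=1$ when $q'=0$. There $\chi=1$ and $\Theta(1)=\kappa b_q>0$.

Let $t$ minimize $\Theta(t)/t$ on $(0,1]$. Then $\Theta(t)-t\Theta'(t)\ge0$, with equality if $t<1$. In either case,
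$$
\Theta(t)+(1-t)\Theta'(t)=\Theta(t)/t>0.
$$
Since $\Theta''>0$, decreasing $t$ slightly makes both $\Theta-t\Theta'$ and $\Theta+(1-t)\Theta'$ strictly positive. In the notation of Lemma S5(ii), these two inequalities read
$$
1-y-I>0,\qquad 1-y-I+\xi-w(1-y)>0.
$$
Restrict the sum defining $Z_{qq'}(s)$ to the subjects supplied by that lemma, and use $\binom ms\ge(m/s)^s$. For small $\eta$ this gives
$$
\frac{\log Z_{qq'}(s)}{s\log n}\ge1-y-I+\xi-w(1-y)-2\eta-o(1),
$$
which proves (ii). ∎

*Upper bounds.* Let $y\in[0,1)$ satisfy $y>1-\kappa J$. By Lemma S6, whp, for every type and every $u\ge n^y$,
$$
\sum_{s\ge u}n^{o_P(1)s}Z_{qq'}(s)\le2n^{-\epsilon u/2},\qquad\sum_{s\ge0}n^{o_P(1)s}Z_{qq'}(s)\le n^{cn^y}.\tag{S11}
$$
If $\kappa J>1$, take $y=0$. There are $d^2$ types, so (S10) bounds the odds of $\mathcal N$ by $(1+2n^{-\epsilon/2})^{d^2}\to1$. The posterior mass of $C^0$ therefore tends to one, which proves Theorem 3(i).

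The joint posterior in Theorem 1 is $\sum_C\Pi(C)\,\delta_C\otimes Q_C$. Hence $\mathcal D_n=1-\Pi(C^0)$, and Theorem 1(i) follows too.

For general $\kappa$, let $y'>y$. If $\operatorname{err}(C)\ge n^{y'}$, some count is at least $n^{y'}/d^2$. By (S10) and (S11), the odds of such $C\in\mathcal N$ are at most
$$
2d^2\,n^{cn^y-\epsilon n^{y'}/(2d^2)}\to0.
$$
This proves Theorem 1(iii). It also proves the upper bounds in Theorem 3(ii), since $\operatorname{spur}\le\operatorname{err}$ on $\mathcal N$. Those bounds are trivial if $J^*=0$.

*Proof of Theorem 1(iv).* By part (iii) and Lemma S4, $|r_C-r_0|\le n^{-1/2-\epsilon}$ under $\Pi$, for some $\epsilon>0$.

Under (P), the laws of $N-k$ given $C$ and given $C^0$ have Hellinger affinity $\exp\{-\lambda_n(\sqrt{r_C}-\sqrt{r_0})^2/2\}$. Under (G), they are negative binomial with shape $k+\alpha_\lambda$ and parameters $u=r_C/(1+\beta_n)$ and $u_0=r_0/(1+\beta_n)$. Their affinity is
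$$
\Big\{\frac{\sqrt{(1-u)(1-u_0)}}{1-\sqrt{uu_0}}\Big\}^{k+\alpha_\lambda}.
$$
In both cases the affinity is $\exp\{-O_P(\lambda_n)(r_C-r_0)^2\}$, which tends to one uniformly over these $C$. Averaging over $\Pi$ proves the claim. ∎

*Lower bounds in Theorem 3(ii).* Take $0<y<y'<1-\kappa J^*$. Apply Lemma S6(ii), with $y'$, to a type attaining $J^*$. By the equality case of (S10), the total odds are at least $n^{\epsilon n^{y'}/2}$ whp. The odds of $\{\operatorname{err}\le n^y\}$ are at most $n^{cn^y}$, by the first assertion of Lemma S6. This set therefore has vanishing posterior mass.

Suppose now that $J^*$ is attained only at types $(q,0)$. Choose $y$ close enough to $1-\kappa J^*$ that $y>1-\kappa J^*_{qq'}$ for all types with $q'\ge1$. The second bound in (S11) holds for each of these types. Hence the odds of $\mathcal N\cap\{\operatorname{spur}\le n^y\}$ are also at most $n^{cn^y}$, and the same comparison applies. ∎

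*Proof of Theorem 3(iii).* Here stars are displayed explicitly. Taking $t=0$ gives $J^*\ge0$.

The function $\Psi^*_{q0}(t)/(1-t)$ tends to $-\infty$ as $t\to1$, so it attains its supremum. At $t=0$ it equals $0<J_{q0}$. For $t>0$ it is strictly below $\Psi_{q0}(t)/(1-t)$. Thus $J^*_{q0}<J_{q0}$.

For $q,q'\ge1$ we have $J_{qq'}=J_{q'q}>0$. Order the pair so that $b_q\ge b_{q'}$. Then $J^*_{qq'}\le J_{qq'}$, and the same argument gives strict inequality if $x_q\ne x_{q'}$. ∎

## S5 Proof of Theorem 1(ii)

Suppose first that $\kappa J_{qq'}<1$ for some $q'\ge1$. Lemma S6(ii) with $y=0$ shows that the total odds diverge, so $\Pi(C^0)\to0$.

It remains to treat $\kappa J_{q0}<1$. Here the odds of removing $j$ subjects are of constant order, so Lemma S4 is too coarse. We use instead a truncated second moment argument, as in sparse detection problems (Ingster, 1997).

Assume (P) for now, so that $R(C)$ is the density of the data law under $C$ with respect to the data law under $C^0$. Fix $j\ge1$, and take $U$ and $\mathcal E_i$ as in Section S3.

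*Step 1: reduction to independent factors.* For $a\in\mathcal E_i$, with $m=a(C_q^0)-1$, put
$$
\rho(a)=\frac{f_n(n_q-1,m)}{f_n(n_q,m+1)}\le c.
$$
Define
$$
L_i=\exp\Big\{\sum_{\ell:\,a_\ell\in\mathcal E_i}\log\rho(a_\ell)-\lambda_n\sum_{a\in\mathcal E_i}p_0(a)(\rho(a)-1)\Big\},\qquad i\in U.
$$
These variables are independent and identically distributed, with mean one. For $S\subset U$ with $|S|=j$, the product $\prod_{i\in S}L_i$ is the density of a Poisson process with intensity $\lambda_n\tilde p_S$. Here $\tilde p_S=p_0\rho$ on $\bigcup_{i\in S}\mathcal E_i$, and $\tilde p_S=p_0$ elsewhere.

Let $C$ be obtained from $C^0$ by removing $S$ from group $q$ and partitioning $S$ arbitrarily. By (S1),
$$
\frac{p_C(a)}{p_0(a)}=\frac{f_n(n_q-j,a(C_q^0\setminus S))}{f_n(n_q,a(C_q^0))}\prod_{B\in C,\ B\subset S}f_n(|B|,a(B)).
$$
By Lemma S1(ii) and (iii), $p_C/\tilde p_S=1+O(n^{-1}\log^4n)$ on $\{a(S)=0,\ T\le\log^2n\}$ and on each $\mathcal E_i$ with $i\in S$. By (S7) and Lemma S1(iv), all other columns have total intensity $O(1/\log n)$ under both processes. Consequently,
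$$
\lambda_n\sum_{a\ne0}\big(\sqrt{p_C(a)}-\sqrt{\tilde p_S(a)}\big)^2\to0.
$$
The Hellinger affinity of the two Poisson processes is the exponential of minus half this quantity. Hence, uniformly over these $S$ and $C$,
$$
E_0\Big|R(C)-\prod_{i\in S}L_i\Big|\to0.\tag{S12}
$$

*Step 2: a law of large numbers.* Under the law with density $L_i$, the variable $\log L_i$ has variance $\lambda_n\sum_{\mathcal E_i}p_0\,\rho\log^2\rho=O(\log n)$. By (S7) and (S8), its mean is
$$
\lambda_n\sum_{\mathcal E_i}p_0\,(\rho\log\rho-\rho+1)=\{-\kappa E\log V_q+o(1)\}\log n.
$$
Choose $u\in(\kappa J_{q0},1)$ and put $L_i'=L_i\mathbb 1(L_i\le n^u)$. Chebyshev's inequality under the tilted law gives $E_0L_i'\to1$. Also $\operatorname{var}(L_i')\le n^u=o(|U|)$, so $|U|^{-1}\sum_{i\in U}L_i'\to1$.

Since $\max_iL_i'=o(|U|)$, the terms with repeated indices are negligible in the $j$th power of this average. Thus
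$$
\binom{|U|}j^{-1}\sum_{S\subset U,\ |S|=j}\ \prod_{i\in S}L_i'\to1.
$$
Let $X$ be the same average with $L_i$ in place of $L_i'$. It is at least as large and has mean one. Therefore $E_0|X-1|=2E_0(1-X)_+\to0$.

*Step 3: the posterior odds.* Weight the partitions of each $S$ in proportion to their prior probabilities. By (S12) and Step 2, the resulting average of $R(C)$ over $S\subset U$ tends to one in $L^1$. By symmetry, its $L^1$ distance from one does not depend on $U$. Averaging over $U$ gives the same limit when $S$ ranges over all $j$-subsets of $C_q^0$.

By the left side of (S9), the total prior odds of these partitions are
$$
\binom{n_q}j(\gamma+d\sigma)_j\frac{(1-\sigma)_{n_q-j-1}}{(1-\sigma)_{n_q-1}}\to\frac{(\gamma+d\sigma)_j}{j!}\ge\frac{\gamma+d\sigma}j.
$$
For each fixed $j_0$, it follows that
$$
\frac1{\Pi(C^0)}\ge(\gamma+d\sigma)\sum_{j=1}^{j_0}\frac1j-o_P(1).
$$
Letting $j_0\to\infty$ proves that $\Pi(C^0)\to0$ under (P).

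Under (G), each likelihood ratio above is multiplied by
$$
\exp\Big\{\lambda_n\int_{r_C}^{r_0}(1-\phi_n'(u))\,\mathrm du\Big\}.
$$
These partitions refine $C^0$, so $0\le r_0-r_C\le cj/n$. By (S4), $\phi_n'(u)\le1+O_P(\lambda_n^{-1/2})$ for $u\le r_0$. The factor is therefore at least $1-o_P(1)$, uniformly, and the same lower bound holds. ∎

## S6 Proof of Theorem 4

For gamma-distributed $W$, the variable $M(x)$ is negative binomial and $v(x,m)=(\alpha+m)/(\alpha+x)$. Let $F$ and $\partial_xF$ grow at most polynomially in $m$, locally uniformly in $x$. Termwise differentiation of $\Pr\{M(x)=m\}=x^mf(x,m)/m!$ gives, with $M=M(x)$,
$$
\frac{\mathrm d}{\mathrm dx}EF(x,M)=E\big[\partial_xF(x,M)+v(x,M)\{F(x,M+1)-F(x,M)\}\big].
$$
Apply this first to $F=h$, holding $r$ fixed. We have $\partial_xh=1-v$ and $h(x,m+1)-h(x,m)=\log v(x,m)$. Hence
$$
g'(x)=E\{v(x,M)\log v(x,M)\}-r\{1-v(x,0)\}.\tag{S13}
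$$
Apply it next to $F=v\log v$. We have $\partial_xv=-v/(\alpha+x)$ and $v(x,m+1)-v(x,m)=1/(\alpha+x)$. This gives
$$
g''(x)=\frac{E\psi(\alpha+M(x))-\alpha r}{(\alpha+x)^2},\tag{S14}
$$
where
$$
\psi(z)=z\Big\{(z+1)\log\Big(1+\frac1z\Big)-1\Big\}=\int_0^1\frac{z(1-u)}{z+u}\,\mathrm du.
$$
The integral shows that $\psi$ increases strictly from $0$ to $1/2$, and that $\psi(z)/z$ decreases strictly from $\infty$ to $0$.

Since $M(x)$ increases stochastically with $x$, the numerator in (S14) is strictly increasing. Also $g(0)=g'(0)=0$, and
$$
x^2\frac{\mathrm d}{\mathrm dx}\frac{g(x)}x=\int_0^xu\,g''(u)\,\mathrm du.
$$
Thus $g(x)/x$ starts from zero, first decreases strictly, and then increases strictly. Either phase may be absent.

(i) If $g(x_q)>0$, then $g(y)<y\,g(x_q)/x_q$ for $0<y<x_q$. The unique maximizer of $\mathcal G$ is therefore $(x_q,0,\dots)$. If $g(x_q)<0$, then $g<0$ on $(0,x_q]$, and the unique maximizer is the zero sequence. Theorem 2(ii) then shows that the group dissolves.

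(ii) If $g(x_q)>0$, then $x_q$ lies in the increasing phase, so $g'(x_q)\ge g(x_q)/x_q>0$. By (S13) and Jensen's inequality,
$$
(\Psi^*_{qq'})'(0)=E(V_q\log V_q)-b_q-E\log V_{q'}+b_{q'}\ge g'(x_q)>0.
$$
Since $\Psi^*_{qq'}(0)=0$, every $J^*_{qq'}$ is positive.

(iii) The first condition says that $\psi(\alpha)\ge\alpha r$. By (S14), $g''>0$ on $(0,\infty)$, and so $g>0$ there. If $\alpha r\ge1/2$, then $g''<0$, and so $g<0$ on $(0,\infty)$.

(iv) If $\alpha\le\alpha_*$, then $\psi(\alpha)\ge\alpha>\alpha r$, and parts (iii) and (i) apply to every configuration. If $\alpha>\alpha_*$, then $\psi(\alpha)<\alpha$. As $\tau=\sum_qx_q\to0$, we have $r\to1$ and $E\psi(\alpha+M(\tau))\to\psi(\alpha)$. For small $\tau$, (S14) is therefore negative on $[0,\tau]$, and every group dissolves. ∎
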